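# A Short Proof of Sparse Graph Reductions for Cardinality-Based Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veldt, Benson, and Kleinberg showed that a sum of nonnegative concave cardinality functions can be minimized within a factor $1+\varepsilon$ by one minimum cut in a sparse graph. We give a short, self-contained proof of this theorem for their unmodified algorithm. It rests on one observation: each time their greedy procedure starts another line, the concave function exceeds the chord between the last two starting points by a factor greater than $1+\varepsilon$. The size bounds and the optimality of the procedure each follow in a few lines. The simpler analysis also gives stronger bounds. For the clique function, one use of Cauchy–Schwarz gives $O(\varepsilon^{-1/2})$ gadgets, removing a factor $\log\log\varepsilon^{-1}$. For a general component on $k$ elements, a short additional argument improves $O(\varepsilon^{-1}\log k)$ gadgets to $O(\varepsilon^{-1/2}\log k)$, which matches the known lower bound.

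## 1 Introduction

A set function is submodular if the marginal value of an element never increases as the set grows. A basic example is $A\mapsto g(|A|)$ with $g$ concave. Sums of such functions serve as energies in image segmentation [3] and as hypergraph cut functions [9], and minimizing them is known as *cardinality-based decomposable submodular function minimization* (Card-DSFM) [4, 7, 8]. An instance consists of a ground set $V$, a family $E$ of nonempty subsets covering $V$, and concave functions $g_e\colon[0,|e|]\to\mathbb R_{\ge0}$. The objective is

$$
f(S)=\sum_{e\in E}g_e(|S\cap e|),\qquad S\subseteq V. \tag{1}
$$

The standard exact reductions of (1) to a minimum $s$-$t$ cut problem use $O(|e|^2)$ edges per component [3, 9]. The main theorem of Veldt, Benson, and Kleinberg [8, Theorem 6] is that their algorithm SparseCard finds a $(1+\varepsilon)$-approximate minimizer using $O(\varepsilon^{-1}|e|\log|e|)$ edges per component. They also show that it uses the fewest gadgets possible, and that $O(\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ gadgets suffice for the clique function $x(k-x)$. Their later journal article [10] states the same bounds.

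Their analysis is indirect. An induction shows that a greedy piecewise linear approximation is optimal. Each size bound then comes from constructing and analyzing some other approximation, which the greedy one must match or beat.

We read the bounds directly from the greedy procedure's stopping rule. That rule gives an inequality between $g$ and one of its chords (Lemma 2), which forces the points where successive lines start to be far apart. Counting these points proves the main theorem (Theorem 7 below), with no optimality theorem and no second approximation. The same inequality also proves optimality and a stronger clique bound. The algorithm and gadgets are those of [8], and our contribution is the analysis. No proof below relies on a cited result.

## 2 Background on Gadget Reductions

Consider a directed graph with nonnegative edge weights whose nodes are the elements of $V$, a source $s$, a sink $t$, and some auxiliary nodes. It *models* a set function $F$ if, for each $S\subseteq V$, the cheapest $s$-$t$ cut whose source side meets $V$ in $S$ has weight $F(S)$.

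**Cardinality-based gadgets.** Kohli et al. [3] and Stobbe and Krause [7] represented concave cardinality functions as sums of simple truncated terms. We use the related *CB-gadget* of [8, 9]. Given a set $e$ of size $k$ and parameters $a>0$ and $0<b<k$, it has one auxiliary node $y$. For each $p\in e$ it has an edge $(p,y)$ of weight $a(k-b)$ and an edge $(y,p)$ of weight $ab$.

Suppose $x$ elements of $e$ are on the source side. The two positions of $y$ cost $a(k-b)x$ and $ab(k-x)$, so the gadget contributes $aT_b(x)$, where

$$
T_b(x)=\min\{(k-b)x,\ b(k-x)\}.
$$

Take $J$ gadgets with distinct parameters $b_j$, and add edges $(s,p)$ of weight $z_0\ge0$ and $(p,t)$ of weight $z_k\ge0$ for every $p\in e$. The result has $J$ auxiliary nodes and $2k(J+1)$ edges, and it models $S\mapsto\ell(|S\cap e|)$ for

$$
\ell(x)=z_0(k-x)+z_kx+\sum_{j=1}^J a_jT_{b_j}(x). \tag{2}
$$

## 3 Sparse Reductions via a Chord Inequality

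Fix an integer $k\ge1$, a concave function $g\colon[0,k]\to\mathbb R_{\ge0}$, and $\varepsilon\ge0$. We state the results here and prove them in the appendix. Inside $O(\cdot)$, logarithms and negative powers of $\varepsilon$ are read as being at least $1$.

### 3.1 Gadgets and linear pieces

The *sparsest approximate reduction* problem [8] asks for a function of the form (2), with $J$ as small as possible, such that

$$
g(i)\le\ell(i)\le(1+\varepsilon)g(i)\qquad\text{for } i=0,1,\dots,k. \tag{3}
$$

As observed in [8, Lemma 1], gadgets correspond to breakpoints.

**Lemma 1.** *The functions (2) are exactly the nonnegative concave piecewise linear functions on $[0,k]$ with $J+1$ pieces. The $b_j$ are the breakpoints, $ka_j$ is the drop in slope at $b_j$, and $z_0=\ell(0)/k$, $z_k=\ell(k)/k$.*

### 3.2 The greedy cover and its stopping rule

Call a line $L$ *admissible* if $L(i)\ge g(i)$ for $i=0,\dots,k$. Say that $L$ *covers* $x$ if $L(x)\le(1+\varepsilon)g(x)$. Since $L-(1+\varepsilon)g$ is convex, the points covered by a line form an interval.

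The following is the procedure of [8], with its subroutine NextLine written inline.

```
Algorithm 1: GreedyPLCover(g, ε)

u ← 0
while u ≤ k − 2:
    L ← line through (u, (1+ε)g(u)) and (u+1, g(u+1))
    w ← u + 2
    while w ≤ k and L covers w:
        if L(w) < g(w):
            L ← line through (u, (1+ε)g(u)) and (w, g(w))
        w ← w + 1
    record L
    u ← w
if u ≤ k:
    record the line through (k−1, g(k−1)) and (k, g(k))
return ℓ, the pointwise minimum of the recorded lines
```

Let $L_1,\dots,L_m$ be the recorded lines. The *anchor* $u_j$ is the value of $u$ when $L_j$ is recorded, so $0=u_1<\dots<u_m\le k$. Set $u_{m+1}=k+1$, which we do not count as an anchor.

Each line but the last starts on the curve $(1+\varepsilon)g$, touches $g$, and is above $(1+\varepsilon)g$ at the next anchor. Hence $g$ must bend between consecutive anchors.

**Lemma 2 (chord inequality).**

*(a) Each $L_j$ is admissible and covers $u_j,\dots,u_{j+1}-1$. In particular, $\ell$ satisfies (3).*

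*(b) Let $u=u_j$ and $w=u_{j+1}$ with $j<m$, and let $c$ be the line through $(u,g(u))$ and $(w,g(w))$. There is an integer $v=v_j$ with $u<v<w$ such that $L_j(v)=g(v)$ and*

$$
g(v)>(1+\varepsilon)\,c(v). \tag{4}
$$

By (4), every anchor needs a line of its own, so the anchors certify optimality. This is the classical way to certify a greedy interval cover by a packing of equal size. Related algorithms for approximation with the fewest pieces appear in [1, 2]. We obtain [8, Theorem 2].

**Theorem 3.** *Algorithm 1 returns a function with exactly $m$ pieces, and no concave piecewise linear function satisfying (3) has fewer. Its gadgets are found in $O(k)$ operations.*

### 3.3 Bounds on the number of pieces

To bound $m$, we measure the gaps between anchors in a suitable coordinate. For any $g$, inequality (4) makes the odds $x/(k-x)$ grow by a factor $1+\varepsilon$ from one anchor to the next. Geometric spacing is also the idea behind the construction of Magnanti and Stratila [5] used in [8]. Working with the odds handles the increasing and decreasing parts of $g$ together. We recover [8, Theorem 3], including the explicit constants in the appendix of that paper.

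**Theorem 4.** *We have $m\le1+\lfloor k/2\rfloor$. If $\varepsilon>0$, then also $m\le2+2\lceil\log_{1+\varepsilon}k\rceil$.*

For the clique function, the right coordinate is the angle $\theta$ with $x=k\sin^2\theta$, familiar from Chebyshev nodes and the arcsine transformation in statistics. Each gap advances it by more than $\arctan\sqrt\varepsilon$. This strengthens [8, Theorem 5].

**Theorem 5.** *If $g(x)=x(k-x)$ and $\varepsilon>0$, then*

$$
m\le\left\lceil\frac{\pi}{2\arctan\sqrt\varepsilon}\right\rceil=O(\varepsilon^{-1/2}).
$$

Our last bound is an improvement that the original theorem does not need. Approximation error is controlled by the product of a change in position and a change in slope, a principle familiar from Rote's analysis of additive approximation [6]. We use a multiplicative version of it.

**Theorem 6.** *For every $g$ and every $\varepsilon>0$, we have $m\le2+2\lceil\log_{1+\sqrt\varepsilon}k\rceil=O(\varepsilon^{-1/2}\log k)$.*

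For $g(x)=\sqrt x$ and small $\varepsilon\ge k^{-\delta}$, with $\delta\in(0,2)$ fixed, $\Omega(\varepsilon^{-1/2}\log k)$ pieces are necessary [8, Theorem 4]. Theorem 6 therefore closes the gap between the upper and lower bounds of [8].

## 4 Guarantees for SparseCard and Comparison of Proofs

SparseCard [8] runs Algorithm 1 on each $g_e$ and converts the output $\ell_e$ into gadgets as in Lemma 1. It joins the gadgets into one graph, sharing the nodes $V\cup\{s,t\}$, and computes a minimum $s$-$t$ cut. It returns the set $S'$ of elements of $V$ on the source side.

**Theorem 7 (main theorem).** *For every $\varepsilon\ge0$, the output of SparseCard satisfies*

$$
f(S')\le(1+\varepsilon)\min_{S\subseteq V}f(S).
$$

*Its graph always has $O(\sum_e|e|)$ nodes and $O(\sum_e|e|^2)$ edges. For $\varepsilon>0$ it has $O(|V|+\varepsilon^{-1}\sum_e\log|e|)$ nodes and $O(\varepsilon^{-1}\sum_e|e|\log|e|)$ edges.*

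The proof uses only Lemmas 1 and 2 and Theorem 4. Substituting Theorem 6 for Theorem 4 replaces both occurrences of $\varepsilon^{-1}$ by $\varepsilon^{-1/2}$. By Theorem 5, a clique component contributes only $O(\varepsilon^{-1/2}|e|)$ edges.

**Comparison with the earlier proof.** The argument of [8] is the simplest earlier proof that we know. The table shows what replaces each of its parts.

| Step | Proof in [8] | Proof here |
|---|---|---|
| Gadgets and pieces | All slopes computed by telescoping sums | Compare slope drops and endpoint values |
| Optimality | Farthest-reach property and an induction; used in every upper bound | One line per anchor by (4); used in no upper bound |
| General bound | Comparison covers for increasing, decreasing, and nonmonotone $g$, and one for $\varepsilon=0$ | Concavity applied to (4) |
| Clique bound | A second greedy algorithm, two quadratic equations, and $\log\log\varepsilon^{-1}$ rounds | Cauchy–Schwarz applied to (4) |

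## 5 Conclusion and Discussion

The stopping rule of the greedy cover accounts for both its optimality and its size. Analyzing that rule directly shortens the proof of the SparseCard guarantee and improves its dependence on $\varepsilon$. As in [8], optimality refers to combinations of CB-gadgets. The argument says nothing about graphs in which auxiliary nodes are adjacent or are shared among components, and it would be interesting to know how much sparser those can be.

## Appendix A: Proofs of the Results

### A.1 Gadgets and linear pieces

**Proof of Lemma 1.** The function $T_b$ vanishes at $0$ and $k$ and is linear except at $b$, where its slope drops by $k$. So (2) is nonnegative and concave, with the stated breakpoints, slope drops, and endpoint values. Conversely, given $\ell$, choose the parameters as stated. The difference between the two sides of (2) has no breakpoints and vanishes at $0$ and $k$, so it is zero. $\square$

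### A.2 The chord inequality and optimality

**Proof of Lemma 2.** The line through $(k-1,g(k-1))$ and $(k,g(k))$ covers both of these integers and is admissible by concavity. Now let $L$ be a line recorded in the outer loop, with $u$ and $w$ at their values at that moment. It passes through $(u,(1+\varepsilon)g(u))$ and through $(v,g(v))$ for an integer $u<v<w$.

(a) The line covers $u$. It also covers $w-1$, because either $v=w-1$ or the last iteration passed the covering test and left $L$ unchanged. Hence it covers everything between them.

Updates only raise $L$ to the right of $u$, so $L\ge g$ at $u,\dots,w-1$. If $w\le k$, the stopping rule gives $L(w)>(1+\varepsilon)g(w)\ge g(w)$. The convex function $L-g$ vanishes at $v$, so its nonnegativity extends leftward from $u$ and, if $w\le k$, rightward from $w$. Thus $L$ is admissible.

(b) Here $w\le k$. The affine function $L-(1+\varepsilon)c$ is zero at $u$ and positive at $w$. It is therefore positive at $v$, where $L(v)=g(v)$. $\square$

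**Proof of Theorem 3.** A line that covers two anchors covers two consecutive ones, $u$ and $w$. It is then at most $(1+\varepsilon)c$ on $[u,w]$, so by (4) it is not admissible. The pieces of any concave piecewise linear function satisfying (3) extend to admissible lines that together cover all $m$ anchors. There are therefore at least $m$ pieces.

In particular, $L_j$ is the only recorded line covering $u_j$, so it is strictly lowest there. The pieces of $\ell$ are thus $L_1,\dots,L_m$ in order, and the breakpoints are the intersections of consecutive lines. The scan spends $O(1)$ operations per integer, and Lemma 1 gives each gadget in $O(1)$ more. $\square$

### A.3 The general bound and the clique bound

In this subsection $u,v,w,c$ are as in Lemma 2(b). Note that $g(v)>0$ by (4).

**Proof of Theorem 4.** Since $u<v<w$ are integers, consecutive anchors differ by at least $2$. Hence $2(m-1)\le k$.

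For the second bound, put $\rho(x)=x/(k-x)$. If $0<u<w<k$, concavity and $g(0),g(k)\ge0$ give

$$
c(v)\ \ge\ \min\{g(u),g(w)\}\ \ge\ \min\Big\{\frac uv,\ \frac{k-w}{k-v}\Big\}\,g(v)\ \ge\ \frac uw\cdot\frac{k-w}{k-u}\,g(v)\ =\ \frac{\rho(u)}{\rho(w)}\,g(v).
$$

So (4) implies $\rho(w)>(1+\varepsilon)\rho(u)$. We may assume $m\ge3$. The anchors $u_2,\dots,u_{m-1}$ lie in $[1,k-1]$, where $1/k<\rho<k$. Hence $(1+\varepsilon)^{m-3}<k^2$, and the integer $m$ is less than $3+2\lceil\log_{1+\varepsilon}k\rceil$. $\square$

**Proof of Theorem 5.** The chord is $c(x)=\big[(k-u)(k-w)x+uw(k-x)\big]/k$, as one checks at $x=u$ and $x=w$. Write $u=k\sin^2\theta$ and $w=k\sin^2\varphi$ with $0\le\theta<\varphi\le\pi/2$. By Cauchy–Schwarz,

$$
\begin{aligned}
c(v)&=\big((k-v)+v\big)\big(v\cos^2\theta\cos^2\varphi+(k-v)\sin^2\theta\sin^2\varphi\big)\\
&\ge v(k-v)\,(\cos\theta\cos\varphi+\sin\theta\sin\varphi)^2\ =\ g(v)\cos^2(\varphi-\theta).
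\end{aligned}
$$

So (4) implies $\cos^2(\varphi-\theta)<1/(1+\varepsilon)$, that is, $\varphi-\theta>\arctan\sqrt\varepsilon$. Summing over the gaps gives $(m-1)\arctan\sqrt\varepsilon<\pi/2$. $\square$

### A.4 The main theorem

**Proof of Theorem 7.** Auxiliary nodes are adjacent only to nodes of $V$, so for a fixed $S$ each can be placed on its cheaper side independently. By Lemma 1, the graph therefore models $F(S)=\sum_e\ell_e(|S\cap e|)$, and $S'$ minimizes $F$. Lemma 2(a) gives $f\le F\le(1+\varepsilon)f$. Hence, for every $S\subseteq V$,

$$
f(S')\le F(S')\le F(S)\le(1+\varepsilon)f(S).
$$

If $m_e$ lines are recorded for $g_e$, then $\ell_e$ has at most $m_e$ pieces. The graph thus has at most $|V|+2+\sum_e(m_e-1)$ nodes and $2\sum_e|e|\,m_e$ edges. Theorem 4 gives $m_e=O(|e|)$ always and $m_e=O(\varepsilon^{-1}\log|e|)$ for $\varepsilon>0$. Together with $|V|\le\sum_e|e|$, this yields the stated sizes. $\square$

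## Appendix B: Improved Bound for General Functions

**Proof of Theorem 6.** If $k=1$ then $m=1$, and otherwise the claimed bound is at least $4$. So assume $m\ge4$. By concavity, $g(1)\ge g(v_1)/v_1>0$. For $2\le j\le m-1$ we have $3\le v_j\le k-1$, and we write

$$
L_j(x)=\alpha_j(x-1)+\beta_j(k-x),\qquad r_j=\frac{v_j-1}{k-v_j}\in[1/k,\,k].
$$

Admissibility at $k$ and at $1$ gives $\alpha_j\ge0$ and $\beta_j\ge g(1)/k$. Also $\beta_j\le L_j(v_j)=g(v_j)\le k\,g(1)$. Therefore

$$
g(1)/k^2\ \le\ r_j\beta_j\ \le\ k^2g(1). \tag{5}
$$

Let $2\le j\le m-2$. The line $L_j$ covers $u_j$ but not $u_{j+1}$, so it does not cover the later point $v_{j+1}$. Since each line is admissible and touches $g$ at its own point $v_j$ or $v_{j+1}$,

$$
L_j(v_j)\le L_{j+1}(v_j),\qquad L_j(v_{j+1})>(1+\varepsilon)L_{j+1}(v_{j+1}).
$$

Put $A=\alpha_j-\alpha_{j+1}$ and $B=\beta_{j+1}-\beta_j$. Divide these inequalities by $k-v_j$ and $k-v_{j+1}$ respectively, and use $\alpha_{j+1}\ge0$, to get

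$$
Ar_j\le B,\qquad Ar_{j+1}>B+\varepsilon\beta_{j+1}.
$$

As $r_{j+1}>r_j>0$, subtracting shows $A>0$, and hence $B>0$. Dividing now gives $r_{j+1}/r_j>1+\varepsilon\beta_{j+1}/B>1+\varepsilon\beta_j/B$. By Cauchy–Schwarz,

$$
\frac{r_{j+1}\beta_{j+1}}{r_j\beta_j}>\Big(1+\frac{\varepsilon\beta_j}{B}\Big)\Big(1+\frac{B}{\beta_j}\Big)\ge(1+\sqrt\varepsilon)^2.
$$

Multiplying over $j$ and using (5) yields $(1+\sqrt\varepsilon)^{2(m-3)}<k^4$. Thus the integer $m$ is less than $3+2\lceil\log_{1+\sqrt\varepsilon}k\rceil$. $\square$
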